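# A Nearly Logarithmic Barrier for Minimax Sensor Dwelling Times on a Given Visiting Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile sensor repeats a given sequence of $N$ visits to targets on a network. It chooses how long to dwell at each visit so as to minimize the largest steady-state Kalman–Bucy error variance. Pinto, Andersson, Hendrickx and Cassandras gave a procedure for sequences with one visit per target, and asked for a similar one when visits are repeated. We prove that, unless P = NP, no polynomial-time procedure guarantees a factor $c_0\log N/\log\log N$, for an absolute constant $c_0>0$. This holds for unstable scalar targets of four types on a star with unit edges, whether the period is free or prescribed. Conversely, consider non-stable scalar targets with a free period, and with polynomially bounded data and optimal cost. We give a polynomial-time algorithm whose factor is $O(\log N)$ for any fixed number of target types and $O(\log^2N)$ in general. If these targets are all random walks, the factor $2+\varepsilon$ is achievable.

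## I. INTRODUCTION

A vehicle that monitors fire fronts or growing structural faults must divide its time among locations whose states it cannot see while it is away. Planning such a persistent monitoring mission involves two decisions: the order of the visits and the dwelling time at each visit. The first contains the traveling salesman problem. The second is a continuous allocation problem, usually treated as the inner step of a search over routes. This paper asks how well that inner step can be performed.

Pinto et al. [1] introduced the minimax version of the problem for targets tracked by Kalman–Bucy filters. For sequences that visit each target once, they obtain the optimal dwelling times for a prescribed period by balancing the peak uncertainties, and then search over the period. The extended version [2] proves that this search is unimodal for scalar targets. The first question left open in [1] is whether a similar procedure exists when targets are visited several times per cycle. The balancing idea is extended to such sequences in [2], but we know of no published approximation guarantee or lower bound for them.

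The closest lower bounds rely on a discrete decision. In min–max latency patrolling it is the route [3]. In Kalman filter sensor selection, which admits no constant factor unless P = NP, it is a subset of sensors for a coupled high-dimensional state [4]. Related continuous problems are tractable. With linear accumulation of uncertainty, speed control on a fixed path is a linear program [5]. With instantaneous switching, a convex program gives the optimal average Kalman–Bucy error [6].

Here the route is given, the targets are independent and scalar, and every decision is continuous. Our main result is that the optimum is nevertheless NP-hard to approximate within a factor of order $\log N/\log\log N$ (Prop. 1). Hence, unless P = NP, no polynomial-time extension of [1] to repeated visits has a constant performance ratio. For a fixed number (at least four) of non-stable scalar target types, a free period, and polynomially bounded data and optimal cost, the bound is tight up to the factor $\log\log N$ (Prop. 2). Exponential instability is essential, since random walks admit a constant factor (Prop. 3).

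Section II states the problem. Section III proves the lower bound, Section IV gives the two algorithms, and Section V lists the remaining gaps.

## II. PROBLEM FORMULATION

We use the scalar case of the model in [1]. Target $i\in\{1,\dots,M\}$ has state $\dot\phi_i=A_i\phi_i+w_i$. While the agent dwells there, it measures $\phi_i+v_i$. The noises are independent, white and Gaussian, with intensities $Q_i$ and $R_i$. The *type* of a target is the triple $(A_i,Q_i,R_i)$.

The agent repeats a given visiting sequence $\mathcal Y=[i_1,\dots,i_N]$ that contains every target. It dwells for a time $s_n\ge0$ at visit $n$, and then travels for a given time $d_n>0$. The period is $T=\sum_n(s_n+d_n)$. With $\alpha_i=2A_i$, the error variance obeys

$$\dot\Omega_i=\alpha_i\Omega_i+Q_i-\eta_i(t)\,\Omega_i^2/R_i, \tag{1}$$

where $\eta_i=1$ while target $i$ is observed and $\eta_i=0$ otherwise. The cost and its optimal value are

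$$J(s)=\max_i\limsup_{t\to\infty}\Omega_i(t),\qquad J^*=\inf_{s\ge0}J(s).$$

A linear weight on target $i$ can be absorbed by multiplying $Q_i$ and $R_i$ by it.

**Assumption 1.** All data are rational, $A_i\ge0$, and $Q_i,R_i>0$.

For $K\ge2$, an instance is *$K$-bounded* if every $A_i$ is at most $K$ and all of $Q_i$, $R_i$, $d_n$ and $J^*$ lie in $[1/K,K]$. *Polynomially bounded* means $K=N^{O(1)}$.

### A. Steady-State Information

A target that is never observed has infinite cost. Otherwise, the solutions of (1) converge to a unique positive periodic solution $\bar\Omega_i$ [1, Prop. 1]. We work with the information $y_i=1/\bar\Omega_i$, and drop the index when the target is clear:

$$\dot y=\eta/R-\alpha y-Qy^2. \tag{2}$$

**Lemma 1.** Consider a target that is observed for a time $\sigma>0$ per period.

(i) At all times $\alpha y+Qy^2\le1/R$. The peak variance is attained at the start of a visit.

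(ii) Suppose $Q=\alpha^2R$. Then $\sigma\ge\alpha RT\min_t y(t)$. If the target is observed for a total time $o$ during $[t-w,t]$, then

$$e^{-2\alpha w}\,o/R\;\le\; y(t)\;\le\; e^{-\alpha w}y(t-w)+o/R. \tag{3}$$

*Proof.* Above the positive root of $\alpha y+Qy^2=1/R$ we have $\dot y<0$, so a periodic solution never exceeds that root. Thus $y$ is nondecreasing under observation and decreasing otherwise, which proves (i).

Integrating $\dot y\le\eta/R-\alpha y$ over a period gives the bound on $\sigma$. If $Q=\alpha^2R$, then (i) gives $Qy\le\alpha$. Hence $\eta/R-2\alpha y\le\dot y\le\eta/R-\alpha y$, and (3) follows by variation of constants. ∎

## III. A LOWER BOUND FOR REPEATED VISITS

### A. Construction

We reduce from 3-colorability of graphs of maximum degree four, which is NP-complete [7].

The reduction uses one target, the *gate*, to force a choice between two consecutive parts of the route. The gate enters the first part with a large stock of information. That part offers only occasional visits to the gate, and the second part offers none. The agent may linger in the first part, where the occasional visits suffice, but the stock then decays and it must hurry through the second. Alternatively, it may hurry through the first part and spend the stock in the second. It cannot use even a small fraction of both opportunities.

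Let $\Gamma$ be a graph with $\nu$ vertices and maximum degree four, and let $\rho\ge1$ be an integer. Define

$$C=8\rho,\qquad r=12\lceil\log_2C\rceil,\qquad b=Cr,\qquad a=12bC,$$

$$h=6a,\qquad m=2^{12b},\qquad W=mh,\qquad Z=6aW,\qquad T_0=15\nu Z.$$

The network is a star with unit travel times, whose center is a target called the *hub*. The leaves are the gate, a *vertex target* $v$ for each vertex of $\Gamma$, and a *conflict target* $(e,c)$ for each edge $e$ and color $c\in\{1,2,3\}$. Every target has $Q=\alpha^2R$, with the following parameters.

| Target | hub | gate | vertex | conflict |
|---|---|---|---|---|
| $\alpha$ | $1/h$ | $1/W$ | $1/T_0$ | $1/T_0$ |
| $R$ | $1$ | $h$ | $aW$ | $bW$ |

An *excursion* to a leaf consists of a visit to the hub, a visit to that leaf, and the return trip. It lasts two time units plus the two dwelling times. The sequence $\mathcal Y$ has one *segment* for each vertex $v$ and color $c$, in any order. Segment $(v,c)$ has three parts:

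1. The *reset* consists of $Z$ excursions to the gate.
2. The *vertex part* consists of $a$ rounds. Each round has $m$ excursions to target $v$, followed by one excursion to the gate.
3. The *conflict part* consists of $bm$ excursions to target $(e,c)$ for each edge $e$ incident to $v$.

The last two parts contain at most $a(m+1)+4bm\le3am$ excursions. Therefore

$$6\nu Z\le N\le12\nu Z. \tag{4}$$

### B. Hardness of Approximation

We first turn a coloring into an allocation whose cost does not depend on $\rho$.

**Lemma 2.** If $\Gamma$ is 3-colorable, some allocation has period $T_0$ and cost at most $e^8$.

*Proof.* Fix a proper coloring, and dwell for time 1 at every hub visit. In segment $(v,c)$, choose the leaf dwelling times as follows.

- If $v$ has color $c$, dwell for time $h$ at each leaf visit of the vertex part, and for time 0 at each leaf visit of the conflict part.
- Otherwise, use time 0 in the vertex part and time $h$ in the conflict part.

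These two parts last at most $3am(h+3)\le Z$ in total. We can therefore give the gate visits of the reset a common dwelling time in $[1,2]$ so that the segment lasts exactly $5Z$. The period is then $T_0$. We now apply the lower bound in (3) to each target.

The hub is observed for time at least 1 in every window of length $h+3\le2h$, so its information is at least $e^{-4}$.

Each vertex target is observed for time $aW=R$ per period. At least one endpoint of an edge $e$ does not have color $c$, so target $(e,c)$ is observed for time at least $bW=R$. All these targets have information at least $e^{-2}$.

For the gate, note that any window of length $W$ inside a reset contains at least $W/4\ge h$ of observation. So $y(t)\ge e^{-2}$ if $[t-W,t]$ lies in a reset. Otherwise, $t$ comes after the reset of some segment $(v,c)$, and at most $W$ after the end of that segment.

Suppose $v$ has color $c$. Each round lasts $(m+1)(h+3)\le2W$, and the conflict part lasts at most $12bm\le W$. Hence $[t-4W,t]$ contains a whole round or the last $W$ time units of the reset. In either case it contains at least $h$ of observation, so $y(t)\ge e^{-8}$.

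Suppose $v$ has another color. The vertex part lasts $3a(m+1)\le W$, and the conflict part lasts at most $4bm(h+3)\le(4b+1)W$. Hence $[t-(4b+4)W,t]$ contains the last $W$ time units of the reset, and

$$y(t)\ge\tfrac m4\,e^{-8b-8}\ge e^{-8}.$$

The last step uses $2^{12}/e^8>4/3$ and $b\ge5$. ∎

Next we recover a coloring from any allocation of cost at most $\rho$, whatever its period.

**Lemma 3.** If some allocation has cost at most $\rho$, then $\Gamma$ is 3-colorable.

*Proof.* Every target has $y\ge1/\rho$ at all times. The hub has $y\le h$ by Lemma 1(i), so by (3) it is never unobserved for longer than $h\ln(\rho h)\le h^2$. In particular, every dwelling time at the gate is at most $h^2$.

Travel in the resets alone gives $T\ge6\nu Z=2T_0/5$. By Lemma 1(ii), each vertex or conflict target is observed for at least $2R/(5\rho)\ge3R/C$ per period. Such a target appears in at most three segments, so it receives at least $R/C$ in one of them.

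Give each vertex $v$ a color $c$ such that target $v$ receives at least $aW/C$ in segment $(v,c)$. Suppose both endpoints of an edge $e$ get the same color $c$. Target $(e,c)$ receives at least $bW/C$ in segment $(v,c)$ for some endpoint $v$. In that segment, the vertex part lasts at least $aW/C=12bW$, and the conflict part lasts at least $bW/C=rW$.

The gate always has $y\le1/(\alpha R)=m$. During the vertex part it is observed for at most $ah^2$. By (3), its information at the end of that part is at most

$$me^{-12b}+ah\le1+ah.$$

At the end of the conflict part it is therefore at most $(1+ah)e^{-r}$. Since $C\ge8$, we have $r\le C^2$, and

$$\rho(1+ah)=\tfrac C8\,(1+864\,C^4r^2)<C^{12}<e^r.$$

The information of the gate thus falls below $1/\rho$, a contradiction. So the coloring is proper. ∎

**Proposition 1.** There is a constant $c_0>0$ such that approximating $J^*$ within a factor $c_0\log N/\log\log N$ is NP-hard. This holds for $N^2$-bounded instances on a star with unit travel times, with scalar targets of four types, all having $A_i>0$. The same hardness holds when the period is prescribed.

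*Proof.* We may assume that $\nu$ is large. Take $\rho=\lfloor\log\nu/\log\log\nu\rfloor$. Then $\log Z=O(\rho\log\rho)=O(\log\nu)$. By (4), the construction takes polynomial time and $\log N=\Theta(\log\nu)$.

By Lemmas 2 and 3, the optimum is at most $e^8$ if $\Gamma$ is 3-colorable, and at least $\rho$ otherwise. Both statements remain true under the constraint $T=T_0$. The gap $\rho/e^8$ is of order $\log N/\log\log N$.

It remains to check boundedness. The bounds on the data follow from the table and (4), and the hub gives $J^*\ge1/h$. For an upper bound on $J^*$, dwell for time 1 at every visit. The period is then $2N\le2T_0$, and each vertex or conflict target is observed for at least $R/h$ per period. Consecutive resets are at most $12am=2W$ apart, so the gate is observed for at least $h$ in every window of length $4W$. The hub is treated as in Lemma 2. Now (3) gives $J^*\le e^8h\le N$. ∎

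**Remark 1.** The model of [1] also allows vector states and nonlinear increasing weights, so Prop. 1 applies to it directly. Nonlinear weights can enlarge the gap: the common weight $g(x)=x^k$ raises it to the power $k$.

## IV. NEARLY MATCHING GUARANTEES

We now show that the lower bound has nearly the right order. Throughout this section the instance is $K$-bounded, $K$ is given, and the period is free.

The algorithm groups targets by time scale in powers of two, much as [3] groups vertices by weight. A first pass, from fast targets to slow ones, finds stretches of the route where no good allocation can linger. A second pass, from slow to fast, adds up scaled local allocations that respect these restrictions. As in [6], convexity comes from the information form of the filter.

### A. A Concave Substitute for the Filter

Extend the route periodically to all $n\in\mathbb Z$. *Step* $n$ is visit $n$ together with the travel that follows it. An *interval* $I$ is a finite set of consecutive steps. For a vector $p$, write $p(I)=\sum_{n\in I}p_n$.

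The *frozen filter* of target $i$, driven by $p\ge0$, ignores the target's dynamics while the agent dwells. Its information $f$ starts at zero at the beginning of $I$. It gains $p_n/R_i$ at each visit $n$ to target $i$, and it obeys $\dot f=-\alpha_if-Q_if^2$ during travel. Let $F_i(I;p)$ be its value at the end of $I$.

Each trip acts by a map $f\mapsto f/(k_1+k_2f)$ with $k_1\ge1$ and $k_2>0$. This map is increasing, concave and 1-Lipschitz. Hence $F_i(I;p)$ is concave and nondecreasing in $p$, with partial derivatives at most $K$. It vanishes at $p=0$, and it does not decrease when $I$ is extended to the left.

The frozen filter bounds the true one whenever $I$ contains little dwelling.

**Lemma 4.** Let $s$ be an allocation with $F_i(I;s)>0$, and let $u=s(I)$. At the end of $I$,

$$\bar\Omega_i\le e^{\alpha_iu}\big(1/F_i(I;s)+Q_iu\big).$$

*Proof.* Run the frozen filter in real time, with $\dot f=\eta/R$ during dwelling. Let $u(t)$ be the dwelling time elapsed since the start of $I$. Once $f>0$, define

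$$X=\frac{e^{\alpha u(t)}}{f}+Q\int_0^{u(t)}e^{\alpha z}\,dz.$$

During travel, $\dot X=\alpha X+Q$. During dwelling,

$$\dot X=\alpha X+Q-\frac{\eta\, e^{\alpha u(t)}}{Rf^2}\ge\alpha X+Q-\frac{\eta X^2}{R}.$$

Thus $X$ is a supersolution of (1) that starts from $+\infty$, so $\bar\Omega\le X$. Bounding the integral by $ue^{\alpha u}$ proves the claim. ∎

### B. Local Allocations

Let $P$ be the power of two with $J^*<P\le2J^*$. The algorithm will try all $O(\log K)$ candidates. For the analysis only, fix an allocation $s^*$ of cost at most $P$. By Lemma 1(i), every target has $1/P\le y\le K$ under $s^*$. Set

$$\beta_i=\alpha_i+Q_i/P,\qquad\lambda=\lceil\ln(4K^2)\rceil,$$

so that $Ke^{-\lambda}\le1/(2P)$.

The *time scale* of target $i$ is the power of two $\tau$ with $1\le\beta_i\tau<2$. Let $\tau_1>\dots>\tau_L$ be the distinct time scales, and say that a target has *level* $\ell$ if its time scale is $\tau_\ell$. The number $L$ is at most the number of types. Since $1/(2K^2)\le\beta_i\le2K^2$, we also have $L=O(\log K)$.

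Under $s^*$, an unobserved target satisfies $\dot y\le-\beta y$. Applied to a target of level $L$, this gives

$$d_n\le\lambda\tau_L\quad\text{for all }n. \tag{5}$$

We process the levels in the order $\ell=L,\dots,1$, and declare some intervals *blocked* at each level. Consider an interval $I$ with $d(I)\le6\lambda\tau_\ell$. Let $I^+$ be the longest interval that immediately follows $I$ and has $d(I^+)\le6\lambda\tau_\ell$. A *patch* for $(\ell,I)$ is a vector $p\ge0$, supported on the visits in $I\cup I^+$ to targets of level $\ell$, with three properties:

- **(P1)** $p(I\cup I^+)\le7\lambda\tau_\ell$.
- **(P2)** $p(B)\le\lambda\tau_k$ for every interval $B$ blocked at a level $k>\ell$.
- **(P3)** $F_i(I\cup I';p)\ge1/(60P)$ for every target $i$ of level $\ell$ and every initial part $I'$ of $I^+$, including the empty one.

To look for a patch, we maximize the smallest left side of (P3) over the polytope defined by (P1) and (P2). The objective is concave and Lipschitz. The ellipsoid method [8] therefore finds a patch in polynomial time whenever the maximum is at least $1/(30P)$. If a patch is found, we store it. Otherwise we declare $I$ *blocked at level $\ell$*. Intervals that differ by a multiple of $N$ steps are treated identically.

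The next lemma says that $s^*$ passes quickly through every blocked interval.

**Lemma 5.** If $I$ is blocked at level $\ell$, then $s^*(I)+d(I)<\lambda\tau_\ell$.

*Proof.* We use downward induction on $\ell$, and write $\tau=\tau_\ell$. Suppose $s^*(I)+d(I)\ge\lambda\tau$. We construct a vector that satisfies (P1), (P2), and (P3) with 30 in place of 60.

Follow the allocation $s^*$, with $I$ starting at time 0. Fix an instant $t'$ on a trip, at or after the end of $I$. For $t\le t'$, let $U(t)$ be the total dwelling time in $[t,t']$, and put $\theta(t)=e^{-U(t)/\tau}$. For each visit $n$ in $[0,t']$, let $p^{t'}_n$ be the integral of $\theta$ over that visit. All other entries are zero. Then $p^{t'}\le s^*$, and the entries of $p^{t'}$ sum to at most $\tau$.

Take a target of level $\ell$, and put $\xi(t)=y(t)-y(0)e^{-\beta t}$. From (2) and $y\ge1/P$,

$$\dot\xi=\frac\eta R-\alpha\xi-Q\Big(y^2-\frac{y(0)e^{-\beta t}}{P}\Big)\le\frac\eta R-(\alpha+Qy)\,\xi.$$

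Let $\zeta=\theta\xi$. We have $\alpha+Qy\ge\beta\ge1/\tau$ and $y\ge\zeta$. Consequently, wherever $\zeta\ge0$,

$$\dot\zeta\le\theta\eta/R\ \text{ during dwelling},\qquad\dot\zeta\le-\alpha\zeta-Q\zeta^2\ \text{ during travel}.$$

Since $\zeta(0)=0$, the frozen filter driven by $p^{t'}$ dominates $\zeta$. As $\beta t'\ge\lambda$, its information at $t'$ is at least

$$\zeta(t')\ge1/P-Ke^{-\lambda}\ge1/(2P).$$

Apply this with $t'$ equal to the end of $I$, and to the first instants in $I^+$ at which the travel since then reaches $\tau,2\tau,\dots$. There are at most $6\lambda+1$ such instants in all. Let $p$ be the coordinatewise maximum of the vectors $p^{t'}$, restricted to the visits of level $\ell$. Then (P1) holds. Since $p\le s^*$, the induction hypothesis gives (P2).

Finally, the end of any $I\cup I'$ follows one of the chosen instants by less than $\tau$ of travel. Using $\alpha\tau<2$ and $Q\tau<2P$, we get

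$$1/F_i(I\cup I';p)\le e^{\alpha\tau}(2P+Q\tau)\le4e^2P<30P.$$

Hence $I$ is not blocked. ∎

### C. Assembling the Allocation

The second pass measures intervals by $N$-periodic weights $\gamma_\ell$. These count travel at rate $1/\lambda$, together with the dwelling already assigned to slower targets.

**Algorithm 1** (for a given $P$)

1. Compute the patches and the blocked intervals for $\ell=L,\dots,1$.
2. Set $\mu=4L\lambda$ and $\gamma_1=d/\lambda$.
3. For $\ell=1,\dots,L$:
   - Let $q$ be the least number of periods whose $\gamma_\ell$-weight is at least $2\tau_\ell$.
   - Cut these $q$ periods into *cells*. Close a cell as soon as its weight reaches $2\tau_\ell$, and merge any remainder into the last cell. Repeat this partition with period $qN$.
   - Restrict the patch of each cell to that cell and the next one, and add these vectors over all cells.
   - Let $p^{(\ell)}$ be the average of the sum over its shifts by $0,N,\dots,(q-1)N$ steps.
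   - Set $\gamma_{\ell+1}=\gamma_\ell+p^{(\ell)}/\mu$.
4. Return the $N$-periodic allocation $s=\mu^{-1}\sum_\ell p^{(\ell)}$.

We must check that every cell has a patch. This is the purpose of (P2).

**Lemma 6.** At stage $\ell$, every cell has $\gamma_\ell$-weight in $[2\tau_\ell,6\tau_\ell)$ and has a stored patch.

*Proof.* Together with the lemma, we prove by induction on $\ell$ that

$$\gamma_\ell(B)<\Big(1+\frac{\ell-1}{L}\Big)\tau_k\quad\text{for every }B\text{ blocked at a level }k\ge\ell. \tag{6}$$

For $\ell=1$, this follows from Lemma 5. Assume (6) at stage $\ell$.

Every single step has weight less than $2\tau_L$. If it visits a target of level $L$, it has received no dwelling yet, and (5) applies. Otherwise it is blocked at level $L$, because (P3) fails for empty $I'$, and (6) applies.

The cells therefore have weight less than $4\tau_\ell$ before the remainder is merged, and less than $6\tau_\ell$ afterwards. In particular, their travel time is less than $6\lambda\tau_\ell$, so they were tested in the first pass. By (6), none of them is blocked at level $\ell$.

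Now let $B$ be blocked at a level $k>\ell$. By (6), it contains no whole cell. It thus meets at most two cells, and at most three restricted patches. By (P2), these contribute at most $3\lambda\tau_k$ to $B$. The same holds for all shifts of $B$ by whole periods, so $p^{(\ell)}(B)/\mu\le3\tau_k/(4L)$. This proves (6) at stage $\ell+1$. ∎

**Proposition 2.** Under Assumption 1, consider a $K$-bounded instance with a free period and at most $L_0$ target types. An allocation $s$ with

$$J(s)\le O\big(\min\{L_0,\log K\}\cdot\log K\big)\,J^*$$

can be computed in time polynomial in $K$ and the input length.

*Proof.* We first bound the growth of the weights. At stage $k$, an interval $I$ contains at most $\gamma_k(I)/(2\tau_k)$ whole cells. It therefore meets at most $\gamma_k(I)/(2\tau_k)+3$ restricted patches, in every shift of the partition. By (P1),

$$\gamma_{k+1}(I)\le\gamma_k(I)+\frac{7\lambda\tau_k}{\mu}\Big(\frac{\gamma_k(I)}{2\tau_k}+3\Big)\le\gamma_k(I)+\frac{\gamma_k(I)+6\tau_k}{L}.$$

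For $k\ge\ell$, the quantity $\gamma_k(I)+6\tau_\ell$ thus grows by a factor of at most $1+1/L$ per stage. Hence

$$s(I)\le\gamma_{L+1}(I)\le e\,\big(\gamma_\ell(I)+6\tau_\ell\big). \tag{7}$$

Fix a target $i$ of level $\ell$ and a step $n$. Let $I$ be the shortest interval that ends with $n$ and has $\gamma_\ell(I)\ge12\tau_\ell$. Single steps weigh less than $2\tau_\ell$, so $\gamma_\ell(I)\le14\tau_\ell$. Then (7) gives $s(I)\le55\tau_\ell$.

In every shift of the stage-$\ell$ partition, $I$ contains the cell that precedes the cell of $n$. By (P3) and monotonicity, each shifted sum of patches gives $F_i(I;\cdot)\ge1/(60P)$. By concavity, so does their average $p^{(\ell)}$. Concavity and $F_i(I;0)=0$ then give $F_i(I;s)\ge1/(60\mu P)$. By Lemma 4, at the end of step $n$,

$$\bar\Omega_i\le e^{110}(60\mu+110)P=O(L\lambda)\,J^*.$$

The peak occurs at the end of some step, by Lemma 1(i). This proves the performance bound.

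For the running time, note that $\tau_\ell\le4K^2$ and $d_n\ge1/K$. Every tested interval thus has $O(K^3\log K)$ steps, and there are polynomially many of them up to shifts. The numbers $q$ are also polynomially bounded.

We run Algorithm 1 for each candidate $P$, abandon a run if some cell lacks a patch, and keep the best output. The outputs can be compared to within a factor of two in polynomial time, because each periodic variance is determined by the fixed point of a linear fractional map. ∎

**Remark 2.** On the instances of Prop. 1, this gives the factor $O(\log N)$ in polynomial time. The constants are large and have not been optimized. The algorithm serves to locate the approximation threshold.

### D. Random Walk Targets

The lower bound used the exponential decay of a large stock of information. Without instability, a linear accumulation model of the kind studied in [5] loses only a factor of two.

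**Proposition 3.** Suppose that all $A_i=0$ in a $K$-bounded instance. For $0<\varepsilon<1$, an allocation of cost at most $(2+\varepsilon)J^*$ can be computed in time polynomial in the input length, $\log K$ and $\log(1/\varepsilon)$.

*Proof.* For $P>0$, put $\Phi_i(t)=Q_it-(P^2/R_i)\int_0^t\eta_i$. For every target, require

$$\Phi_i(T)\le0,\qquad\Phi_i(t')-\Phi_i(t)\le P \tag{8}$$

for all arrival and departure instants $t\le t'$ in the first two periods. This is a polynomial-size linear system in $s\ge0$, and its feasibility is monotone in $P$.

If $J(s)\le P$, then $\dot{\bar\Omega}_i\ge\dot\Phi_i$ and $0<\bar\Omega_i\le P$, so (8) holds.

Conversely, suppose that (8) holds. The function $\Phi_i$ is piecewise linear and does not increase over a whole period, so the second inequality extends to all $t\le t'$. Start (1) below $P$. If $\Omega_i(t')>P$, let $t$ be the last earlier instant with $\Omega_i(t)=P$. On $[t,t']$ we have $\dot\Omega_i\le\dot\Phi_i$, so $\Omega_i(t')\le2P$. Hence $J(s)\le2P$.

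Bisection on $P\in[1/K,2K]$ completes the proof. ∎

## V. CONCLUSION AND FUTURE WORK

Unless P = NP, the single-visit procedure of [1] has no polynomial-time counterpart with a constant performance ratio for general visiting sequences. Consider polynomially bounded instances with a free period and a fixed number (at least four) of non-stable scalar target types. Under the same hypothesis, the best achievable ratio on them has order between $\log N/\log\log N$ and $\log N$.

Three gaps remain. The first is the factor $\log\log N$. The second is the case of arbitrarily many types, where our upper bound is $O(\log^2N)$. The third is an analogue of Prop. 2 for a prescribed period. Our lower bound also concerns a given sequence, and does not rule out better guarantees for a planner that chooses the route and the dwelling times together.
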